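\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\post}{\overline{\nu}}
\newcommand{\cqfd}{\hfill$\square$}

\begin{document}
\title{\bf A short proof of Birg\'e's non-asymptotic\\ bounds for Bayes procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birg\'e (2015) obtained non-asymptotic bounds for posterior distributions and Bayes estimators from two assumptions, one on the local Hellinger entropy of the model and one on the prior mass of balls. We give a self-contained proof of his three theorems, with the same or better constants.

All three follow from a bound on the mean of a single random variable. This bound is obtained by completing squares and applying Fubini's Theorem. It requires no test, no minimax argument and no result on the affinity between mixtures of product measures.
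\end{abstract}

\section{Introduction}
Our aim is to prove by elementary means the three theorems of Birg\'e (2015): the basic concentration theorem for the posterior, its application to a nearly true parametric model, and the risk bound for Bayes estimators under misspecification. These results continue the work of Le Cam (1973 and 1982) and are non-asymptotic counterparts of those of Ghosal, Ghosh and van der Vaart (2000). We keep their original numbering.

The original proof cuts the model into small cells, tests the prior mixture over each cell against the mixture over a central ball, and adds up the error probabilities. Its crucial step is imported from Le Cam (1986, Lemma~2, p.~477), who bounds the affinity between two mixtures of product measures. The later inequalities of Kleijn (2017, Section~2) shorten the passage from tests to the posterior, but the power of the tests still comes from the theory of testing between convex sets. We replace the cells, the tests and this theory by an explicit statistic $W$, for which the means of $W$ and $1/W$ are bounded in a few lines. The whole argument is in Section~\ref{P}. It controls an exponential moment of the posterior, so that Jensen's Inequality can also replace the lemma of Barron (1991) on which the original risk bound depends.

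Several ideas are borrowed. The dyadic shells, their nets, the use of the mixture over a small ball and the comparison of two posterior losses in Section~\ref{C3} are those of Birg\'e (2015), following Le Cam. Bounding the \emph{mean} posterior mass under that mixture is the point of view of Kleijn (2017). The closest relative of our Lemma~\ref{L} is the robust test of Birg\'e (1984 and 2013), which uses the ratio of two points on the circular arc joining two square roots of densities. We take two points on the chord instead, which removes the normalization and the trigonometry. Squares are completed in a similar way by Baraud (2011) and by Modak, Balakrishnan and Suresh (2025, Section~6) to bound the means of additive test statistics, and the inverse of our ratio is an affine function of the one used by Baraud and Birg\'e (2020). Finally, the change of measure in Section~\ref{C3} is the classical information inequality of Donsker and Varadhan; see Kruijer and van der Vaart (2013) for its use with posteriors.

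The framework is as follows. We observe $\X=(X_1,\ldots,X_n)$, where the $X_i$ are i.i.d.\ with distribution $P$ on a measurable space $\mathscr{X}$. The model is a family of distinct probabilities $P_t=f_t\cdot\mu$, $t\in S$, with $\mu$ $\sigma$-finite. The Hellinger distance is given by
\[
h^2(Q,R)=\frac12\int\left(\sqrt{dQ}-\sqrt{dR}\right)^2=1-\int\sqrt{dQ\,dR}\le1,
\]
and $S$ carries the distance $h(t,u)=h(P_t,P_u)$ and a Borel prior $\nu$. As usual, $(t,x)\mapsto f_t(x)$ is jointly measurable.

\paragraph{Some notations}
For $\x\in\mathscr{X}^n$ and a Borel set $A\subset S$, let
\[
f_t(\x)=\prod_{i=1}^nf_t(x_i),\qquad m_A(\x)=\int_Af_t(\x)\,d\nu(t),\qquad
\post(A|\x)=\frac{m_A(\x)}{m_S(\x)}.
\]
This defines the posterior $\post$ when $0<m_S(\x)<+\infty$; otherwise we take it equal to $\nu$. If $\nu(A)>0$, $P_A$ is the probability with density $m_A/\nu(A)$ with respect to $\mu^{\otimes n}$. The symbols $\E$, $\E_t$ and $\E_A$ denote expectations when $\X$ has distribution $P^{\otimes n}$, $P_t^{\otimes n}$ and $P_A$ respectively. Closed balls of $S$ are written $\mathcal{B}(t,r)$. A set is $x$-separated if the distances between its distinct points all exceed $x$, and $a\vee b=\max\{a,b\}$.

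\section{A toy example}
For $y,z\ge0$ with $y+z>0$ and $W>0$, two applications of the inequality between the arithmetic and geometric means give
\begin{equation}
\frac{yz}{y+z}\le\frac{\sqrt{yz}}{2}\le\frac14\left(yW+\frac zW\right).
\label{amgm}
\end{equation}
To see how this is used, take $S=\{s,v\}$ with the uniform prior and positive densities. For any positive statistic $W$,
\[
\E_s\left[\post(\{v\}|\X)\right]=\int\frac{f_s(\x)f_v(\x)}{f_s(\x)+f_v(\x)}\,d\mu^{\otimes n}(\x)
\le\frac14\left(\E_s[W]+\E_v[1/W]\right).
\]
If $W=\prod_i\sqrt{f_v/f_s}\,(X_i)$, both expectations on the right equal $(1-h^2(s,v))^n$.

Two changes will take us to the general case. First, $\sqrt{f_v/f_s}$ may be unbounded, so that its mean is unstable under small changes of the distribution. We shall therefore move the numerator and the denominator towards each other. Second, there will be many points $v$. We shall add the corresponding statistics: their means add up, while the inverse can only decrease.

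\section{Concentration of the posterior}
A point $s\in S$ is fixed from now on; it need not satisfy $P_s=P$. For integers $j$ we set
\[
\sB(j)=\mathcal{B}(s,2^{-j}),\qquad F_j=\sB(j-1)\setminus\sB(j),\qquad\xi_j=4^{-(j+3)}n.
\]
Since $\sB(0)=S$, the complement of $\sB(j)$ is the union of the shells $F_1,\ldots,F_j$.

\subsection{The assumptions}
The following two assumptions are those of Birg\'e (2015). They are in force in the rest of the paper.
\begin{assumption}\label{A1}
For $0<x\le1/4$, an $x$-separated subset of a ball of radius $4x$ in $S$ has at most $\exp[D(x)]$ points, where $D:(0,1/4]\to[1,+\infty)$ is nonincreasing.
\end{assumption}
\begin{assumption}\label{A2}
For some $\gamma\in[1,4]$ and some nondecreasing $\beta:\mathbb{N}\to[1,+\infty)$,
\[
\nu(\sB(j-k))\le\exp\left[\gamma^k\beta(j)\right]\nu(\sB(j))\quad\mbox{for all integers }3\le k\le j.
\]
\end{assumption}
The case $k=j$ shows that all the balls $\sB(j)$ have positive prior mass.

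\subsection{The basic result}
Let us call a pair of integers $(J_1,J)$ \emph{admissible} if
\begin{equation}
1\le J\le J_1-2\qquad\mbox{and}\qquad
\xi_J\ge\left[\gamma^{J_1-J+1}\beta(J_1)/3\right]\vee D\left(2^{-(J+1)}\right).
\label{adm}
\end{equation}
\begin{theorem}\label{T1}
Admissible pairs exist if $n\ge4^4\left(\left[\gamma^3\beta(3)/3\right]\vee D(1/4)\right)$. For each admissible pair $(J_1,J)$ there is a set $\Gamma_J\subset\mathscr{X}^n$ such that
\[
P_{\sB(J_1)}[\Gamma_J]\le\exp\left[-4^{-(J+3)}n\right]
\]
and, whenever $\X\notin\Gamma_J$,
\[
\post\left(\sB(j)|\X\right)\ge1-\exp\left[-4^{-(j+3)}n\right]\quad\mbox{for }j=0,\ldots,J.
\]
\end{theorem}
The original statement has a factor $1.05$ in front of both exponentials. The theorem is an application of Markov's Inequality to the next bound. Both are proved in Section~\ref{P}, which can be read at once.
\begin{proposition}\label{Pr}
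If $(J_1,J)$ is admissible, then
\[
Z=\sum_{j=1}^Je^{\xi_j}\,\post(F_j|\X)\qquad\mbox{satisfies}\qquad\E_{\sB(J_1)}[Z]\le e^{-\xi_J}.
\]
\end{proposition}

\section{The case of a nearly true model}
When $D$ and $\beta$ are bounded, the radius of $\sB(J_1)$ can be a small multiple of $n^{-1/2}$, and then $P_{\sB(J_1)}$ is close to $P_s^{\otimes n}$ in total variation.
\begin{theorem}\label{T2}
Suppose that $\gamma<4$, that $\overline\beta=\sup_{j\ge3}\beta(j)$ and $\overline D=\sup_{0<x\le1/4}D(x)$ are finite, and that $h(P_s,P)=\kappa/\sqrt{2n}$ with $0\le\kappa<1/2$. Given $c\in(0,1/2]$, let $J_2$ be the least positive integer for which
\begin{equation}
4^{J_2-4}c^2\ge\left(\gamma^{J_2+2}\,\overline\beta/3\right)\vee\overline D\vee\log(8/c).
\label{J2}
\end{equation}
Then, with $P^{\otimes n}$-probability at least $1-(\kappa+c)$,
\begin{equation}
\post\left(\left.\mathcal{B}\left(s,2^kc/\sqrt n\right)\right|\X\right)\ge1-\exp\left[-4^{k-4}c^2\right]
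\quad\mbox{for all integers }k\ge J_2.
\label{true}
\end{equation}
\end{theorem}
The original statement also has the factor $1.05$, as well as a lower bound on $n$ that we do not need.\medskip

\noindent{\em Proof:} Define the integer $J_1$ by $c\le2^{2-J_1}\sqrt n<2c$ and let $J=J_1-J_2-1$. For $k\ge J_2$, the integer $j=J_1-k-1\le J$ satisfies
\begin{equation}
2^{-j}<2^kc/\sqrt n\qquad\mbox{and}\qquad\xi_j\ge4^{k-4}c^2.
\label{jk}
\end{equation}
If $j\le0$, the ball in (\ref{true}) is all of $S$, so we may assume that $J\ge1$. By (\ref{J2}) and (\ref{jk}) with $k=J_2$, the pair $(J_1,J)$ is admissible and $e^{-\xi_J}\le c/8$. Theorem~\ref{T1} and (\ref{jk}) then give (\ref{true}) outside a set $\Gamma_J$ with $P_{\sB(J_1)}[\Gamma_J]\le c/8$.

The variation distance is at most $\sqrt2\,h$ by the Cauchy--Schwarz Inequality, and $h^2(P^{\otimes n},P_t^{\otimes n})=1-(1-h^2(P,P_t))^n\le nh^2(P,P_t)$. Hence, for $t\in\sB(J_1)$,
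\[
P^{\otimes n}[\Gamma_J]-P_t^{\otimes n}[\Gamma_J]\le\sqrt{2n}\,h(P,P_t)
\le\kappa+\sqrt{2n}\,2^{-J_1}\le\kappa+c/\sqrt2.
\]
Averaging over $t\in\sB(J_1)$ with respect to $\nu$ yields $P^{\otimes n}[\Gamma_J]\le c/8+\kappa+c/\sqrt2<\kappa+c$.\cqfd

\section{The risk of Bayes estimators}
\subsection{Loss functions}
Let $w$ be a measurable function on $[0,1]$, equal to $0$ at $0$ and positive elsewhere, such that for some $\delta,a',B'>0$,
\begin{equation}
x^\delta w(z)\le w(xz)\le a'\exp\left[B'x^2\right]w(z)\quad\mbox{for }0<z\le1/2,\quad2\le x\le1/z.
\label{loss}
\end{equation}
Among nonnegative solutions of (\ref{loss}), positivity only excludes $w\equiv0$. A Bayes estimator $\widetilde s$ is a minimizer over $S$ of the posterior loss
\[
L(u)=\int_Sw(h(u,t))\,d\post(t|\X).
\]
We write $K(P,Q)$ for the Kullback--Leibler divergence, which is $\int\log(dP/dQ)\,dP$ if $P\ll Q$ and $+\infty$ otherwise.

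\subsection{The risk bound}
\begin{theorem}\label{T3}
Let the integer $J_1\ge3$ and the number $\kappa>1$ satisfy
\[
4^{-J_1-1}n\ge\left[\gamma^3\beta(J_1)/3\right]\vee D\left(2^{1-J_1}\right)\vee\kappa,
\]
let (\ref{loss}) hold with $B'\le(\kappa-1)/4$ and suppose that
\[
K_n=\frac1{\nu(\sB(J_1))}\int_{\sB(J_1)}K(P,P_t)\,d\nu(t)<+\infty.
\]
Then every Bayes estimator satisfies
\[
\E\left[h^2(\widetilde s,s)\right]\le256\,\Delta^2\left(4^{-J_1}+K_n\right)\quad\mbox{with}\quad
\Delta=4\left([(5/4)(1+a'/2)]^{1/\delta}+1\right).
\]
\end{theorem}
In the original statement an unspecified universal constant stands in place of $256$.

\subsection{Proof of Theorem~\ref{T3}}\label{C3}
With $J=J_1-2$, the pair $(J_1,J)$ is admissible and $\xi_J\ge1+4B'$. Take $Z$ as in Proposition~\ref{Pr} and define a random radius $r>0$ by
\begin{equation}
nr^2/256=\xi_J+\log(1+5Z).
\label{r}
\end{equation}
It suffices to show that $\E[r^2]\le256\left(4^{-J_1}+K_n\right)$ and that $h(\widetilde s,s)\le\Delta r$ for every sample.

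\paragraph{The mean of $r^2$}
Since $K_n<+\infty$, $P$ has a density $f$ with respect to $\mu$. Let $\tau$ be independent of $\X$ with distribution $\nu(\cdot\,|\sB(J_1))$ and let $R=\prod_i(f_\tau/f)(X_i)$. Then $\E[\log R]=-nK_n$, so that Jensen's Inequality and Proposition~\ref{Pr} give
\[
\E[\log(1+5Z)]-nK_n\le\log\E[(1+5Z)R]\le\log\E_{\sB(J_1)}[1+5Z]\le\log6\le2\xi_J.
\]
Therefore $\E[r^2]\le256(3\xi_J/n+K_n)$, and $3\xi_J/n<4^{-J_1}$.

\paragraph{The position of $\widetilde s$}
By (\ref{r}), $r>2^{-J}$. A point $t$ with $y=h(s,t)>r$ thus lies in some $F_j$ with $1\le j\le J$, and multiplying (\ref{r}) by $y^2/r^2>1$ shows that
\[
\xi_J\,y^2/r^2+\log(1+5Z)\le ny^2/256\le\xi_j.
\]
By the definition of $Z$, it follows that
\begin{equation}
\int_{\{h(s,t)>r\}}\exp\left[\xi_J\,h^2(s,t)/r^2\right]d\post(t|\X)\le\frac Z{1+5Z}\le\frac15.
\label{tail}
\end{equation}
Suppose that $h(\widetilde s,s)>\Delta r$. Since $\Delta>8$, this forces $r<1/8$. The first inequality in (\ref{loss}) gives $w(y)\le w(2r)$ for $y\le r$. For $r<y\le1$, the second one gives
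\[
w(y)\le a'\exp\left[4B'y^2/r^2\right]w(r/2)\le a'\exp\left[\xi_J\,y^2/r^2\right]w(2r).
\]
Hence $L(s)\le(1+a'/5)\,w(2r)$ by (\ref{tail}). On the other hand, (\ref{tail}) shows that $\mathcal{B}(s,r)$ has posterior mass at least $4/5$, and on this ball $h(\widetilde s,t)\ge(\Delta-1)r\ge(\Delta/4)(2r)$. Using (\ref{loss}) with $z=2r$, we get
\[
L(\widetilde s)\ge(4/5)(\Delta/4)^\delta\,w(2r)\ge(1+a'/2)\,w(2r)>L(s),
\]
which contradicts the definition of $\widetilde s$.\cqfd

\section{Proofs}\label{P}
\subsection{A ratio of square roots}
\begin{lemma}\label{L}
For $v\in S$ let
\[
\phi_v=\frac{2\left(\sqrt{f_s}+\sqrt{f_v}\right)}{3\sqrt{f_s}+\sqrt{f_v}}\in[2/3,2],\quad\mbox{with the convention }0/0=1.
\]
Then, for all $t\in S$,
\[
\int\phi_v\,dP_t\le1+2h^2(t,s)-\frac{h^2(s,v)}4\qquad\mbox{and}\qquad
\int\frac{dP_t}{\phi_v}\le1+h^2(t,v)-\frac{h^2(s,v)}4.
\]
\end{lemma}
{\em Proof:} Let $a,b,y$ be the square roots of $f_s,f_v,f_t$, and let $p=(3a+b)/4$ and $q=(a+b)/2$. Where $a+b>0$, we have $\phi_v=q/p=2-a/p$ and $2/\phi_v=3-b/q$. Since $y^2/z\ge2y-z$ for $z>0$,
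\[
y^2\phi_v\le2y^2-2ay+ap\qquad\mbox{and}\qquad2y^2/\phi_v\le3y^2-2by+bq.
\]
These two inequalities also hold where $a=b=0$. Integrate them with respect to $\mu$, using $\int y^2=1$, $\int ay=1-h^2(t,s)$, $\int by=1-h^2(t,v)$, $\int ap=1-h^2(s,v)/4$ and $\int bq=1-h^2(s,v)/2$.\cqfd

\subsection{Proof of Proposition~\ref{Pr}}
Fix a nonempty shell $F=F_j$ with $1\le j\le J$, and write $\xi=\xi_j$ and $B=\sB(J_1)$. Let $N$ be a maximal $2^{-j-1}$-separated subset of $F$. Since $\gamma\le4$ and $D$ is nonincreasing, (\ref{adm}) remains true with $j$ in place of $J$. As $F\subset\sB(j-1)$, Assumptions~\ref{A1} and \ref{A2} therefore give
\[
|N|\le e^{\xi}\qquad\mbox{and}\qquad\nu(F)\le e^{3\xi}\,\nu(B).
\]
Consider the statistic
\[
W=e^{5\xi}\sum_{v\in N}\,\prod_{i=1}^n\phi_v(X_i)
\]
and recall that $h(s,v)>2^{-j}$ for all $v\in N$. If $t\in B$, then $h(t,s)\le2^{-j-2}$ and Lemma~\ref{L} gives $\int\phi_v\,dP_t\le1-4^{-j}/8\le e^{-8\xi/n}$ for every $v\in N$. If $t\in F$, then by maximality $h(t,v)\le2^{-j-1}$ for some $v\in N$, and for this $v$ the lemma gives $\int\phi_v^{-1}dP_t\le1$. By independence, keeping only this term of the sum in the second case,
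\[
\E_t[W]\le e^{5\xi}|N|e^{-8\xi}\le e^{-2\xi}\quad\mbox{for }t\in B,\qquad
\E_t[1/W]\le e^{-5\xi}\quad\mbox{for }t\in F.
\]
The sets $B$ and $F$ are disjoint, so $m_S\ge m_B+m_F$. By (\ref{amgm}) and Fubini's Theorem,
\begin{align*}
\nu(B)\,\E_B\left[\post(F|\X)\right]&=\int_{\{m_B>0\}}\frac{m_Bm_F}{m_S}\,d\mu^{\otimes n}
\le\frac14\int\left(m_BW+\frac{m_F}W\right)d\mu^{\otimes n}\\
&\le\frac14\left(\nu(B)e^{-2\xi}+\nu(F)e^{-5\xi}\right)\le\frac12\,\nu(B)e^{-2\xi}.
\end{align*}
Summing over the shells, we obtain $\E_B[Z]\le\frac12\sum_{j=1}^Je^{-\xi_j}\le e^{-\xi_J}$, because $\xi_{j-1}-\xi_j=3\xi_j\ge3$ for $j\le J$.\cqfd

\subsection{Proof of Theorem~\ref{T1}}
The condition on $n$ says that the pair $(3,1)$ is admissible. For any admissible pair, let $\Gamma_J=\{Z>1\}$. Proposition~\ref{Pr} and Markov's Inequality give $P_{\sB(J_1)}[\Gamma_J]\le e^{-\xi_J}$. If $\X\notin\Gamma_J$ and $0\le j\le J$, then
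\[
1-\post(\sB(j)|\X)=\sum_{l=1}^j\post(F_l|\X)\le e^{-\xi_j}Z\le e^{-\xi_j},
\]
since $\xi_l\ge\xi_j$ for $l\le j$.\cqfd

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. {\it Probab. Theory Related Fields} {\bf151}, 353--401.

BARAUD, Y. and BIRG\'E, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. {\it Ann. Statist.} {\bf48}, 3699--3720.

BARRON, A.R. (1991). Complexity regularization with applications to artificial neural networks. In {\it Nonparametric Functional Estimation} (G.~Roussas, ed.), 561--576. Kluwer, Dordrecht.

BIRG\'E, L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. {\it Probab. Math. Statist.} {\bf3}, 259--282.

BIRG\'E, L. (2013). Robust tests for model selection. In {\it From Probability to Statistics and Back: High-Dimensional Models and Processes}, IMS Collections {\bf9}, 47--64.

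BIRG\'E, L. (2015). About the non-asymptotic behaviour of Bayes estimators. {\it J. Statist. Plann. Inference} {\bf166}, 67--77. ArXiv e-print 1402.3695.

GHOSAL, S., GHOSH, J.K. and van der VAART, A.W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} {\bf28}, 500--531.

KLEIJN, B.J.K. (2017). On the frequentist validity of Bayesian limits. ArXiv e-print 1611.08444, version of November 2017.

KRUIJER, W. and van der VAART, A.W. (2013). Analyzing posteriors by the information inequality. In {\it From Probability to Statistics and Back: High-Dimensional Models and Processes}, IMS Collections {\bf9}, 227--240.

Le CAM, L.M. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf1}, 38--53.

Le CAM, L.M. (1982). On the risk of Bayes estimates. In {\it Statistical Decision Theory and Related Topics III}, Vol.~2, 121--137. Academic Press, New York.

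Le CAM, L.M. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer-Verlag, New York.

MODAK, E., BALAKRISHNAN, S. and SURESH, A.T. (2025). On robust hypothesis testing with respect to the Hellinger distance. ArXiv e-print 2510.16750.

}
\end{document}
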